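\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sgn}{sgn}

\title{On extended formulations of the cardinality constrained matroid polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cardinality constrained matroid polytope is spanned by the independent sets whose sizes belong to a given sequence $c=(c_1,\dots,c_m)$. Maurras and Stephan described it by linear inequalities. We ask how many copies of the ordinary matroid polytope are needed to write it as a linear program. Disjunctive programming uses $m$ copies. We show that, among all formulations whose remaining constraints do not depend on the matroid, the right number is $h(c)$ up to powers of $\log c_m$. Here $h(c)$ is the largest $h$ such that $h$ of the differences $c_{p+1}-c_p$ are at least $\sqrt h$. It follows that a parity constraint increases the extension complexity of a matroid polytope of rank $n$ by a factor of at most $O(\log^3 n)$, and an arbitrary cardinality constraint by a factor of at most $O(n^{2/3}\log^3 n)$. The previous bound was linear in $n$ in both cases. The upper bounds remain true if only the elements of a given subset are counted. For instance, the spanning trees of a planar graph with an even number of red edges have an extended formulation of nearly linear size.
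\end{abstract}

\section{Introduction}

Let $M=(E,\I)$ be a matroid with rank function $r$. For $I,F\subseteq E$ and $x\in\R^E$, let $\chi^I$ be the incidence vector of $I$ and let $x(F):=\sum_{e\in F}x_e$. By a theorem of Edmonds~\cite{Ed71}, the \emph{matroid polytope} $P_\I(E):=\conv\{\chi^I:I\in\I\}$ consists of the vectors $x\ge0$ with $x(F)\le r(F)$ for all $F\subseteq E$.

A \emph{cardinality sequence} is a sequence $c=(c_1,\dots,c_m)$ of integers with $0\le c_1<\dots<c_m$ and $m\ge2$. We also regard it as a set. Two consecutive members $a<b$ of $c$ with $b-a\ge2$ form a \emph{gap} of \emph{length} $b-a$, and the integers strictly between them are \emph{forbidden}. For $R\subseteq E$ put
\[
P^c_\I(E,R):=\conv\{\chi^I: I\in\I,\ |I\cap R|\in c\}.
\]
For $R=E$ this is the \emph{cardinality constrained matroid polytope} $P^c_\I(E)$. Maurras and Stephan~\cite{MS} proved that it is cut out of $P_\I(E)$ by the bounds $c_1\le x(E)\le c_m$ and the \emph{rank induced forbidden set inequalities}
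\begin{equation}\label{FS}
(b-r(F))\,x(F)-(r(F)-a)\,x(E\setminus F)\le a\,(b-r(F)),
\end{equation}
where $(a,b)$ is a gap and $a<r(F)<b$. They also showed that separation over $P^c_\I(E)$ takes only two runs of an algorithm that finds a most violated rank inequality, however long $c$ is. It is natural to ask whether cardinality constraints are similarly cheap for linear programs.

An \emph{extended formulation} of a polytope $P$ is a linear system whose solution set projects onto $P$. Its \emph{size} is its number of inequalities, and the least possible size is the \emph{extension complexity} $\xc(P)$. By a \emph{copy} of $P$ we mean a constraint $y\in\mu P$ on variables $y$ and $\mu\ge0$. Multiplying the constants of an extended formulation by $\mu$ expresses a copy with $\xc(P)$ inequalities besides $\mu\ge0$. The disjunctive formulation of Balas~\cite{Ba} spends one copy of $P_\I(E)$ on each feasible cardinality:
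\begin{equation}\label{Balas}
x=\sum_{k\in c}y^k,\qquad y^k\in\lambda_kP_\I(E),\qquad y^k(R)=k\lambda_k,\qquad \lambda\ge0,\qquad \sum_{k\in c}\lambda_k=1 .
\end{equation}
Thus $\xc(P^c_\I(E,R))=O(m\cdot\xc(P_\I(E)))$. We know of no better bound for general matroids, or even for the forests of even size in a planar graph.

We determine, up to logarithmic factors, how many copies are really needed. Define
\[
h(c):=\max\bigl\{h\in\mathbb N:\ c_{p+1}-c_p\ge\sqrt h\ \text{ for at least $h$ indices }p\bigr\},
\qquad L:=\lceil\log_2(c_m+1)\rceil .
\]
Clearly $1\le h(c)\le\min\{m-1,\,c_m^{2/3}\}$. For an arithmetic progression with difference $q$ we have $h(c)=\min\{q^2,m-1\}$. Our results are the following.
\begin{itemize}
\item[(a)] For all $M$, $R$ and $c$, the polytope $P^c_\I(E,R)$ has an extended formulation that consists of $O(h(c)L^3)$ copies of $P_\I(E)$, of $m$ nonnegativity constraints, and of equations. Apart from the copies, it does not depend on $M$ (Theorem~\ref{T:upper}).
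\item[(b)] For all $c$ and $|E|\ge c_m$, every formulation of $P^c_\I(E)$ that depends on $M$ only through copies of $P_\I(E)$ needs $\Omega(h(c)/L)$ copies, no matter how many other constraints it has. For a parity constraint it needs $\Omega(L)$ copies (Theorem~\ref{T:lower}).
\end{itemize}
So a parity constraint costs a polylogarithmic, but not a constant, number of copies. Among all sequences with $c_m\le n$, the multiples of $\lfloor n^{1/3}\rfloor$ are the most expensive up to logarithmic factors, and they cost about $n^{2/3}$ copies. Statement (b) concerns a class of formulations. It is not a lower bound on the extension complexity for any single matroid.

The idea behind (a) is to let different cardinalities share their copies. Suppose that one person knows a feasible cardinality $k$ and another knows the forbidden rank $\rho=r(F)$ in \eqref{FS}. We show that it suffices for the first to send a random label from which the second can guess whether $k>\rho$. The guess has to be certain when $k$ is an end of the gap around $\rho$, but it may become less reliable as $k$ moves away. The number of copies is the number of possible labels.

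The closest earlier results concern the free matroid. There the parity polytope has a formulation of size $O(|E|)$, see Carr and Konjevod~\cite{CK}, and sorting networks give size $O(|E|\log|E|)$ for every $c$, see Goemans~\cite{Go} and Kaibel and Pashkovich~\cite{KP}. These constructions use the symmetry of the cube and do not apply to a general matroid, whose polytope may have exponential extension complexity (Rothvo\ss~\cite{Ro}). Linear descriptions in the original space were extended to polymatroids and further systems by Maurras, Spiegelberg and Stephan~\cite{MSS} and by Fujishige and Ma\ss berg~\cite{FM}. Conforti, Di Summa and Faenza~\cite{CDF} showed that the number of variables in Balas' formulation is asymptotically optimal for the union of two arbitrary polytopes. The link between extended formulations and randomized communication is due to Faenza, Fiorini, Grappe and Tiwary~\cite{FFGT}. Our labels borrow the comparison of hashed prefixes from protocols for the greater-than function (Nisan~\cite{Ni}) and the sampling argument of Newman~\cite{Ne}.

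Section~2 contains the proofs. We first give a criterion under which the copies in \eqref{Balas} can be merged, then construct labels that meet it, and finally prove the lower bounds. Section~3 lists what remains open.

\section{Extended formulations of $P^c_\I(E,R)$}

In Sections 2.1 and 2.2 we fix $M$, $R$ and $c$, and we write $P:=P_\I(E)$ and $P^c:=P^c_\I(E,R)$. We need two classical facts.

First, the intersection of two matroid polytopes is integral (Edmonds~\cite{Ed70}). The slice $\{x\in P:x(R)=k\}$ is a face of the intersection of $P$ with the polytope of the matroid $\{I:|I\cap R|\le k\}$. Hence
\begin{equation}\label{slice}
x\in P,\ \ x(R)\in c\quad\Longrightarrow\quad x\in P^c .
\end{equation}

Second, call a pair $(\varphi,\psi)$ of rational set functions on $E$ \emph{paramodular} if $\varphi$ is supermodular, $\psi$ is submodular, $\varphi(\emptyset)=\psi(\emptyset)=0$, and
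\[
\psi(X)-\varphi(Y)\ge\psi(X\setminus Y)-\varphi(Y\setminus X)\qquad\text{for all }X,Y\subseteq E.
\]
For two paramodular pairs, the system $\varphi_i(F)\le y(F)\le\psi_i(F)$ ($F\subseteq E$, $i=1,2$) is totally dual integral. This is the intersection theorem for generalized polymatroids of Frank~\cite{Fr}; see also Schrijver~\cite[Chapter 49]{Sch}.

\subsection{An aggregated formulation}

For $x\in P$ and $0\le\mu\le1$ let
\[
D_x(\mu):=\{y: y\in\mu P,\ x-y\in(1-\mu)P\},\qquad f_x(\mu):=\max\{y(R):y\in D_x(\mu)\}.
\]
The polytope $D_x(\mu)$ contains $\mu x$. Moreover, $f_x(0)=0$ and $f_x(1)=x(R)$.

\begin{Lemma}\label{L:slope}
Let $x\in P$ and $\mu^*\in(0,1)$ be rational. Then there is an integer $\rho$ such that $f_x(\mu)\le f_x(\mu^*)+\rho(\mu-\mu^*)$ for all $\mu\in[0,1]$.
\end{Lemma}

\begin{proof}
The polytope $D_x(\mu)$ is described by
\[
0\le y(F)\le\mu\, r(F),\qquad x(F)-(1-\mu)\,r(F)\le y(F)\le x(F)\qquad(F\subseteq E).
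\]
Both pairs of bounds are paramodular, because $r$ is submodular and nondecreasing. Write the system as $Cy\le v+\mu v'$. The matrix $C$ does not depend on $\mu$, and $v'$ is integral. For $\mu=\mu^*$, the problem of maximizing $y(R)$ has an integral optimal dual solution $z$. Since $z$ is dual feasible for every $\mu$, we get
\[
f_x(\mu)\le z^T(v+\mu v')=f_x(\mu^*)+z^Tv'\,(\mu-\mu^*).
\]
Take $\rho:=z^Tv'$.
\end{proof}

Whenever $\rho$ is a forbidden integer, $(a,b)$ will denote the gap that contains it, and
\[
\theta:=\frac{b-\rho}{b-a},\qquad \eta:=\theta(1-\theta).
\]
The number $\mu^*$ in the next proof is the scaling factor from the separation routine in~\cite{MS}.

\begin{Lemma}\label{L:outside}
Let $x\in P\setminus P^c$ be rational with $c_1\le x(R)\le c_m$. Then there is a forbidden integer $\rho$ such that
\[
y(R)-\rho\mu<\theta\,(x(R)-a)\qquad\text{for all }\mu\in[0,1]\text{ and }y\in D_x(\mu).
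\]
\end{Lemma}

\begin{proof}
By \eqref{slice}, $a<x(R)<b$ for two consecutive members $a,b$ of $c$. Put $\mu^*:=(x(R)-a)/(b-a)$.

Suppose that $f_x(\mu^*)\ge b\mu^*$. Since $\mu^*x\in D_x(\mu^*)$ and $\mu^*x(R)<b\mu^*$, some $y\in D_x(\mu^*)$ has $y(R)=b\mu^*$. Then $(x-y)(R)=a(1-\mu^*)$. By \eqref{slice}, both $y/\mu^*$ and $(x-y)/(1-\mu^*)$ lie in $P^c$. Hence so does $x$, a contradiction.

Thus $f_x(\mu^*)<b\mu^*$, and the integer $\rho$ of Lemma~\ref{L:slope} satisfies
\[
f_x(\mu)-\rho\mu<(b-\rho)\mu^*\qquad\text{for all }\mu\in[0,1].
\]
For $\mu=0$ this gives $\rho<b$. For $\mu=1$ it gives $(a-\rho)(1-\mu^*)<0$, that is, $\rho>a$. So $\rho$ is forbidden, and $(b-\rho)\mu^*=\theta(x(R)-a)$.
\end{proof}

A \emph{labelling} of $c$ is a nonnegative rational matrix $\Lambda=(\Lambda_{jk})_{j\in J,\,k\in c}$ whose columns sum to $1$. The elements of the finite set $J$ are its \emph{labels}. One may think of $\Lambda_{jk}$ as the probability that $k$ receives the label $j$. We say that $\Lambda$ \emph{resolves} the forbidden integer $\rho$ if there are \emph{scores} $u_j\in[0,1]$, $j\in J$, such that the numbers $\beta_k:=\sum_ju_j\Lambda_{jk}$ satisfy
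\begin{equation}\label{res}
\beta_k\,(k-\rho)\ge\theta\,(k-a)\qquad\text{for all }k\in c.
\end{equation}
The scores may depend on $\rho$. Since $\theta(\rho-a)=\eta(b-a)$, the inequality in \eqref{res} is equivalent to
\begin{equation}\label{res2}
(\beta_k-\theta)(k-\rho)\ge\eta\,(b-a).
\end{equation}
For a gap of length $2$ this says that $\beta_k-\frac12$ has the sign of $k-\rho$ and absolute value at least $1/(2|k-\rho|)$. For any gap, we have $\theta(\rho-a)=(1-\theta)(b-\rho)=\eta(b-a)$, and therefore
\begin{equation}\label{exact}
\text{\eqref{res2} holds if $k\le a$ and $\beta_k=0$, and also if $k\ge b$ and $\beta_k=1$.}
\end{equation}

With a labelling $\Lambda$ we associate the following constraints on $x\in\R^E$, $\lambda\in\R^c$ and further variables $y^j$, $\mu_j$:
\begin{equation}\label{agg}
x=\sum_{j\in J}y^j,\qquad y^j\in\mu_jP,\qquad \mu_j=\sum_{k\in c}\Lambda_{jk}\lambda_k,\qquad y^j(R)=\sum_{k\in c}k\,\Lambda_{jk}\lambda_k\qquad(j\in J).
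\end{equation}
For the identity matrix this is \eqref{Balas}.

\begin{Theorem}\label{T:agg}
Let a nonempty finite family of labellings be given such that every forbidden integer is resolved by one of them. Then the constraints $\lambda\ge0$, $\sum_k\lambda_k=1$, together with one system \eqref{agg} for each labelling, form an extended formulation of $P^c$. Here $x$ and $\lambda$ are common to all systems.
\end{Theorem}

\begin{proof}
If $I\in\I$ and $|I\cap R|=k\in c$, then $x=\chi^I$ extends to a solution: let $\lambda$ be the $k$-th unit vector, $\mu_j=\Lambda_{jk}$ and $y^j=\Lambda_{jk}\chi^I$.

The projection of the solution set is a rational polytope, so for the converse it suffices to consider a solution with rational $x$. In each system \eqref{agg} the $\mu_j$ are nonnegative and sum to $1$. Hence $x\in P$, and $x(R)=\sum_kk\lambda_k$ lies in $[c_1,c_m]$. Assume that $x\notin P^c$. Let $\rho$ be as in Lemma~\ref{L:outside}, and take a labelling that resolves $\rho$, with scores $u_j$. Put $y:=\sum_ju_jy^j$ and $\mu:=\sum_ju_j\mu_j$. Since $P$ is convex and $0\le u_j\le1$, we have $y\in\mu P$ and $x-y\in(1-\mu)P$. But \eqref{agg} and \eqref{res} give
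\[
y(R)-\rho\mu=\sum_{k\in c}\lambda_k\beta_k(k-\rho)\ \ge\ \theta\sum_{k\in c}\lambda_k(k-a)=\theta\,(x(R)-a),
\]
contrary to the choice of $\rho$.
\end{proof}

\subsection{Labellings with few labels}

The labels in the next lemma have three parts. The first two identify the side on which $k$ lies whenever $k$ is near the gap. The third gives a slight bias towards the correct side when $k$ is far away.

\begin{Lemma}\label{L:label}
For every integer $g\ge2$ there is a labelling with $O(g^2L^3)$ labels that resolves all forbidden integers in all gaps $(a,b)$ with $g\le b-a<2g$.
\end{Lemma}

\begin{proof}
We may assume that such a gap exists, so $L\ge2$. Put $q:=8g$. Fix rational probabilities
\[
p_\ell\ge\frac1{2L}+2^{5-\ell}\qquad(\ell=7,\dots,L+6)
\]
with sum $1$. This is possible because the right hand sides sum to less than $1$.

(1) \emph{Trials.} A trial consists of the following independent choices: a level $\ell$ with probability $p_\ell$ and, for every integer $z$, a uniform colour $\gamma(z)\in\{1,\dots,q\}$ and a uniform sign $\sigma(z)\in\{-1,1\}$. Only finitely many of these choices will matter. For $k\in c$ put $K:=\lfloor k/g\rfloor$. The \emph{tag} of $k$ in the trial is
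\[
\bigl(K\bmod 257,\ \ \gamma(K),\ \ \sigma(\lfloor K/2^\ell\rfloor)\bigr).
\]
There are $514q$ possible tags.

(2) \emph{Scores.} Let $\rho$ lie in a gap with $g\le b-a<2g$. Since $\rho$ is an integer,
\[
\frac2q=\frac1{4g}\le\frac{b-a-1}{(b-a)^2}\le\eta\le\min\Bigl\{\theta,\,1-\theta,\,\frac14\Bigr\}.
\]
Put $A:=\lfloor a/g\rfloor$ and
\[
\zeta:=\tfrac12\Bigl(\sigma(\lfloor A/2^\ell\rfloor+1)-\sigma(\lfloor A/2^\ell\rfloor-1)\Bigr)\in[-1,1].
\]
Given a possible tag $(z,i,s)$, let $K'$ be the integer with $K'\equiv z\pmod{257}$ and $|K'-A|\le128$. Let $w:=1$ if $K'>A$, and $w:=0$ otherwise. The score of the tag is
\[
w\quad\text{if }i=\gamma(K'),\qquad\qquad
\frac{\theta-w/q+\eta s\zeta/2}{1-1/q}\quad\text{otherwise.}
\]
As $1/q\le\eta/2$, the last numerator is at least $\theta-\eta\ge0$ and at most $\theta+\eta/2\le1-1/q$. So all scores lie in $[0,1]$.

Fix $k\in c$. Let $X$ be the score of the tag of $k$, and put $d:=K-A$. Since $b\ge a+g$, we have $d\le0$ if $k\le a$, and $d\ge1$ if $k\ge b$.

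(3) \emph{The case $|d|\le128$.} Here $K'=K$. In every trial, therefore, $X=0$ if $k\le a$, and $X=1$ if $k\ge b$.

(4) \emph{The case $|d|>128$.} Now $K'\ne K$. The event $\gamma(K)=\gamma(K')$ has probability $1/q$ and is independent of $\ell$ and $\sigma$. With $s=\sigma(\lfloor K/2^\ell\rfloor)$ it follows that
\[
\Ex X=\theta+\tfrac\eta2\,\Ex[s\zeta].
\]
Let $d_\ell:=\lfloor K/2^\ell\rfloor-\lfloor A/2^\ell\rfloor$. Conditioned on $\ell$, the expectation of $s\zeta$ is $d_\ell/2$ if $|d_\ell|=1$, and $0$ otherwise.

The number $d_\ell$ arises from $d/2^\ell$ by rounding up or down, so its sign is never opposite to that of $d$. For the same reason $|d_7|\ge1$, and $|d_{\ell^*}|\le1$ for $\ell^*:=\lceil\log_2|d|\rceil$, where $8\le\ell^*\le L$. Also, $d_{\ell+1}$ arises from $d_\ell/2$ by rounding, so $|d_\ell|\ge2$ implies $|d_{\ell+1}|\ge1$. Hence $|d_\ell|=1$ for some $\ell$ with $7\le\ell\le\ell^*$. This level satisfies $2^\ell<2|d|$, and thus
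\begin{equation}\label{bias}
\sgn(d)\,(\Ex X-\theta)\ \ge\ \frac{\eta\,p_\ell}4\ \ge\ \frac{\eta}{8L}+\frac{4\eta}{|d|}.
\end{equation}
If $\gamma(K)\ne\gamma(K')$, then
\[
|X-\theta|=\frac{|(\theta-w)/q+\eta s\zeta/2|}{1-1/q}\le2\eta .
\]
Consequently $\operatorname{Var}X\le\Ex(X-\theta)^2\le1/q+4\eta^2\le2\eta$.

(5) \emph{Sampling.} Perform $T:=2560\,gL^3$ independent trials. The labels are the pairs of a trial number and a possible tag, so there are $514qT=O(g^2L^3)$ of them. Let $\Lambda_{jk}:=1/T$ if $j$ consists of a trial number and the tag of $k$ in that trial, and $\Lambda_{jk}:=0$ otherwise. This matrix does not depend on $\rho$. With the scores from (2), $\beta_k$ is the mean of $T$ independent copies of $X$.

If $|d|\le128$, then \eqref{res2} holds by (3) and \eqref{exact}. Let $|d|>128$ and $\delta:=\eta/(8L)$. Bernstein's inequality gives
\[
\Pr\bigl[|\beta_k-\Ex X|>\delta\bigr]\le2\exp\Bigl(-\frac{T\delta^2}{4\eta+2\delta/3}\Bigr)\le2\exp\Bigl(-\frac{T\eta}{320L^2}\Bigr)\le2e^{-2L}.
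\]
There are at most $4^L$ pairs $(\rho,k)$, and $2(4/e^2)^L<0.6$. So with probability more than $0.4$ none of these deviations occurs. Fix such an outcome. By \eqref{bias}, $\sgn(d)(\beta_k-\theta)\ge4\eta/|d|$. Moreover, $k-\rho$ has the sign of $d$, and
\[
|k-\rho|\ge|k-a|-(\rho-a)\ge(|d|-3)g\ge|d|g/2.
\]
Therefore $(\beta_k-\theta)(k-\rho)\ge2g\eta\ge\eta(b-a)$, which is \eqref{res2}.
\end{proof}

Condition \eqref{res2} can be checked directly for the scores above. Hence the labelling can be found in expected time polynomial in $c_m$.

\begin{Theorem}\label{T:upper}
The polytope $P^c_\I(E,R)$ has an extended formulation that consists of $O(h(c)L^3)$ copies of $P_\I(E)$, of $m$ nonnegativity constraints, and of equations that depend only on $E$, $R$ and $c$. If $c_m\le r(E)$, then
\[
\xc(P^c_\I(E,R))=O(h(c)L^3)\cdot\xc(P_\I(E)).
\]
\end{Theorem}

\begin{proof}
Let $h:=h(c)$, and call a gap \emph{long} if its length is at least $\sqrt{h+1}$. By the maximality of $h$, there are at most $h$ long gaps. They split $c$ into at most $h+1$ runs. Label each $k\in c$, with probability $1$, by its run. For $\rho$ in a long gap, give score $1$ to the runs above $\rho$ and score $0$ to the others. By \eqref{exact}, this labelling resolves $\rho$.

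Every other gap satisfies $g\le b-a<2g$ for some $g\in\{2,4,8,\dots\}$ with $g^2<h+1$. Take the labelling of Lemma~\ref{L:label} for each such $g$. The squares of these $g$ sum to at most $\frac43(h+1)$, so there are $O(hL^3)$ labels altogether. Now apply Theorem~\ref{T:agg}. The inequalities $\mu_j\ge0$ follow from $\lambda\ge0$. For the last claim, note that $m\le r(E)+1\le\dim P+1\le\xc(P)$.
\end{proof}

The bases of $M$ with $|I\cap R|\in c$ span the face of $P^c_\I(E,R)$ given by $x(E)=r(E)$, so the bound holds for them as well.

\begin{Corollary}
Let $G=(V,E)$ be a connected simple graph in which some edges are red. The convex hull of the spanning trees with an even number of red edges has extension complexity $O(|V||E|\log^3|V|)$, and $O(|V|\log^3|V|)$ if $G$ is planar. The same holds for an odd number, and for forests in place of spanning trees.
\end{Corollary}

\begin{proof}
The spanning tree polytope has an extended formulation of size $O(|V||E|)$ (Martin~\cite{Ma}), and of size $O(|V|)$ if $G$ is planar (Williams~\cite{Wi}). The forest polytope consists of the vectors $x$ with $0\le x\le x'$ for some $x'$ in the spanning tree polytope, which adds $2|E|$ inequalities. Apply Theorem~\ref{T:upper} with $h(c)\le4$.
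\end{proof}

Formulation \eqref{Balas} yields the bounds $O(|V|^2|E|)$ and $O(|V|^2)$ here. The same method applies to bipartite matchings.

\begin{Corollary}
In a bipartite graph with $|E|\ge c_m$ edges, the convex hull of the matchings whose sizes belong to $c$ has extension complexity $O(h(c)L^3|E|)$.
\end{Corollary}

\begin{proof}
The matroid was used only for \eqref{slice} and Lemma~\ref{L:slope}. Let $R=E$, and let $P=\{x:Hx\le v\}$ be the matching polytope, given by $O(|E|)$ nonnegativity and degree constraints. Its slices $x(E)=k$ are integral by the integrality of network flows. The system $Hy\le\mu v$, $-Hy\le(1-\mu)v-Hx$ for $D_x(\mu)$ has a totally unimodular matrix, and $v$ is integral. So the proof of Lemma~\ref{L:slope} applies.
\end{proof}

\subsection{Lower bounds}

Let $R=E=\{1,\dots,n\}$ with $n\ge c_m$. A \emph{generic formulation with $t$ copies} is a convex set $Q\subseteq\R^E\times(\R^E\times\R_+)^t$ such that, for every matroid $(E,\I)$,
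\[
P^c_\I(E)=\bigl\{x:\ \text{some }(x,y^1,\mu_1,\dots,y^t,\mu_t)\in Q\text{ has }y^\nu\in\mu_\nu P_\I(E)\text{ for }\nu=1,\dots,t\bigr\}.
\]
Any number of auxiliary variables and convex constraints that do not depend on the matroid can be absorbed into $Q$. Both \eqref{Balas} and the formulation of Theorem~\ref{T:upper} are generic.

\begin{Lemma}\label{L:matrix}
Let $(a_i,b_i)$, $i=1,\dots,N$, be gaps with $3\le b_1<\dots<b_N\le c_m-2N$. If there is a generic formulation with $t$ copies, then there is a nonnegative $N\times N$ matrix $B$ of rank at most $t$ with
\[
B_{ii}=1,\qquad B_{ij}\le\frac1{b_i-a_i}\quad(j<i),\qquad B_{ij}\le c_m\quad(j>i).
\]
If in addition $b_1\ge2N$ and $b_i=a_i+2=b_1+2(i-1)$ for all $i$, then $B$ can be chosen with all entries at most $2$.
\end{Lemma}

\begin{proof}
Define
\[
F_i:=\{1,\dots,b_i+2i\},\qquad I_j:=\{1\}\cup\{2j+2,\dots,2j+b_j\}.
\]
Then $F_1\subset\dots\subset F_N\subseteq E$ and $|I_j|=b_j$. For $j\le i$ we have $I_j\subseteq F_i$, while for $j>i$,
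\begin{equation}\label{inter}
|I_j\cap F_i|=\max\{1,\,b_i-2(j-i)\}\le b_i-2.
\end{equation}

Since the $F_i$ form a chain, the sets $X\subseteq E$ with $|X\cap F_i|\le|I_j\cap F_i|$ for all $i$ are the independent sets of a matroid $M'_j$. In this matroid $I_j$ is independent, and its cardinality is feasible. Hence $Q$ contains a point $(\chi^{I_j},y^{1j},\mu_{1j},\dots,y^{tj},\mu_{tj})$ with
\begin{equation}\label{lift}
0\le y^{\nu j}\le\mu_{\nu j}\chi^E,\qquad y^{\nu j}(F_i)\le\mu_{\nu j}|I_j\cap F_i|\qquad\text{for all }\nu\text{ and }i.
\end{equation}

Now fix $i$, and let $M_i$ be the matroid whose independent sets are the $X$ with $|X\cap F_i|\le b_i-1$. Its polytope is given by $0\le x\le\chi^E$ and $x(F_i)\le b_i-1$. Inequality \eqref{FS} for $M_i$ and $F_i$ can be written as
\begin{equation}\label{FSi}
x(E\setminus F_i)-\frac{x(E)-a_i}{b_i-a_i}\ge0.
\end{equation}
Let $S_{ij}$ be its left hand side at $x=\chi^{I_j}$. Consider any $\lambda\in\R^N_+$ with $\sum_j\lambda_j=1$ and
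\[
\sum_j\lambda_j\bigl((b_i-1)\mu_{\nu j}-y^{\nu j}(F_i)\bigr)\ge0\qquad(\nu=1,\dots,t).
\]
The corresponding convex combination of our $N$ points lies in $Q$ and satisfies all $t$ copies of the polytope of $M_i$. So its $x$-part satisfies \eqref{FSi}, that is, $\sum_j\lambda_jS_{ij}\ge0$. By Farkas' lemma there are $\alpha_{i1},\dots,\alpha_{it}\ge0$ with
\[
S_{ij}\ge\sum_\nu\alpha_{i\nu}\bigl((b_i-1)\mu_{\nu j}-y^{\nu j}(F_i)\bigr)\qquad\text{for all }j.
\]
Put $B_{ij}:=\sum_\nu\alpha_{i\nu}\mu_{\nu j}$. This matrix is nonnegative and has rank at most $t$. By \eqref{lift},
\[
B_{ij}\,\bigl(b_i-1-|I_j\cap F_i|\bigr)\ \le\ |I_j\setminus F_i|-\frac{b_j-a_i}{b_i-a_i}.
\]
We distinguish three cases.
\begin{itemize}
\item[(1)] $j=i$. The inequality reads $-B_{ii}\le-1$, so $B_{ii}\ge1$.
\item[(2)] $j<i$. It reads $B_{ij}(b_i-1-b_j)\le(a_i-b_j)/(b_i-a_i)$. Since $0\le a_i-b_j<b_i-1-b_j$, we get $B_{ij}\le1/(b_i-a_i)$.
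\item[(3)] $j>i$. By \eqref{inter}, the factor of $B_{ij}$ is at least $1$, so $B_{ij}\le|I_j|\le c_m$. Under the additional hypothesis, put $d:=j-i$. Then $|I_j\cap F_i|=b_i-2d$ and $|I_j\setminus F_i|=4d$, so $B_{ij}\le(3d-1)/(2d-1)\le2$.
\end{itemize}
Dividing the $i$-th row by $B_{ii}\ge1$ preserves all upper bounds.
\end{proof}

The next lemma is a form of the determinant argument used to bound the eluder dimension of linear functions, see Russo and Van Roy~\cite{RV}.

\begin{Lemma}\label{L:det}
Let $B$ be a real $N\times N$ matrix of rank at most $t$ such that $B_{ii}=1$, $\sum_{j<i}B_{ij}^2\le1$ and $|B_{ij}|\le\Delta$ for all $i,j$. Then $(4/3)^N\le(1+N^2\Delta^2)^t$.
\end{Lemma}

\begin{proof}
Let $e_1,\dots,e_N$ be the unit vectors, and let $G$ be the Gram matrix of the vectors $v_j:=(Be_j,e_j)\in\R^{2N}$. It is the sum of $B^TB$ and the identity matrix. At most $t$ of its eigenvalues differ from $1$, and none exceeds $1+N^2\Delta^2$. Hence $\det G\le(1+N^2\Delta^2)^t$.

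On the other hand, $z_i:=\bigl(e_i,\ e_i-\sum_{j<i}B_{ij}e_j\bigr)$ is orthogonal to $v_1,\dots,v_{i-1}$, and it satisfies $z_i^Tv_i=2$ and $\|z_i\|^2\le3$. So the squared distance of $v_i$ from the span of $v_1,\dots,v_{i-1}$ is at least $4/3$. The product of these squared distances is $\det G$.
\end{proof}

\begin{Theorem}\label{T:lower}
Every generic formulation has at least $h(c)/(25L)$ copies. If $c$ consists of all even or of all odd numbers up to $c_m\ge6$, then it has at least $\log_9\lfloor c_m/6\rfloor$ copies.
\end{Theorem}

\begin{proof}
Let $t$ be the number of copies and $h:=h(c)$. Since $P^c_\I(E)$ depends on the matroid, $t\ge1$. So for the first claim we may assume that $h\ge5$. Choose $h$ gaps of length at least $\sqrt h$, hence at least $3$, and let $(a_i,b_i)$ be the lowest $N:=\lfloor h/2\rfloor\ge2h/5$ of them. At least $N$ further gaps lie above $b_N$, so $b_N\le c_m-2N$. The matrix of Lemma~\ref{L:matrix} satisfies $\sum_{j<i}B_{ij}^2\le N/h\le1$. Lemma~\ref{L:det} now gives
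\[
(4/3)^N\le(1+N^2c_m^2)^t\le(c_m+1)^{4t}\le2^{4Lt}.
\]
As $\log_2(4/3)>2/5$, we obtain $t\ge N/(10L)\ge h/(25L)$.

For the second claim let $N:=\lfloor c_m/6\rfloor$, and take $N$ consecutive gaps with $b_1\in\{2N+1,2N+2\}$. Then $b_N\le4N\le c_m-2N$. Lemma~\ref{L:matrix} yields a matrix with entries in $[0,2]$ in which the columns $j<i$ differ by at least $1/2$ in row $i$. Equip the column space, whose dimension is at most $t$, with the maximum norm. The open balls of radius $1/4$ around the columns are disjoint and lie in the ball of radius $9/4$ around the origin. Comparing volumes gives $N\le9^t$.
\end{proof}

The matroids $M_i$ and $M'_j$ are loopless, and for $n\ge2c_m$ their rank is at least $c_m$. For such $n$, Lemma~\ref{L:matrix} therefore remains valid under the standing assumptions of~\cite{MS}.

\section{Concluding remarks}

The saving over disjunctive programming rests on the integrality of the slope $\rho$ in Lemma~\ref{L:slope}, which keeps $\theta$ away from $0$ and $1$. Nothing comparable holds for arbitrary polytopes. Suppose that a generic formulation had to describe $\conv\{x\in P:x(E)\in c\}$ for every polytope $P\subseteq[0,1]^E$. In the proof of Lemma~\ref{L:matrix} we could then replace the bound $b_i-1$ by $b_i-\varepsilon$, and \eqref{FSi} by $x(E\setminus F_i)\ge\varepsilon(x(E)-a_i)/(b_i-a_i)$. The entries of $B$ below the diagonal would be at most $\varepsilon$, and those above it would still be at most $c_m$. For small $\varepsilon$ such a matrix is nonsingular, so a parity constraint would need $\lfloor c_m/6\rfloor$ copies.

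Two questions remain open for matroids. For a parity constraint, the least number of copies lies between $\Omega(L)$ and $O(L^3)$, and we do not know its exact order. We also do not know whether a formulation that looks inside the matroid can always do substantially better than $h(c)$, as sorting networks do for the free matroid. In particular, is the ratio $\xc(P^c_\I(E))/\xc(P_\I(E))$ bounded by a polynomial in $\log r(E)$ for all matroids and all $c$ with $c_m\le r(E)$?

For the intersection of two matroids, Theorem~\ref{T:upper} has no analogue with an arbitrary set $R$. Jia, Svensson and Yuan~\cite{JSY} proved that the perfect matchings with an odd number of red edges in a bipartite graph can require formulations of exponential size. For $R=E$, disjunctive programming still works with $m$ copies of the matroid intersection polytope. We have shown that fewer suffice for bipartite matchings, and leave the general case open.

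\end{document}
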